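\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of delayed synchronization of multi-agent systems
on directed trees with unknown communication delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
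This paper gives a short proof of a theorem of Liu, Saberi, Stoorvogel
and Li on continuous-time linear multi-agent systems (MAS). The agents
are identical, stabilizable and detectable, with no eigenvalues in the
open right half plane. They communicate over a directed tree whose
weights have known positive lower and upper bounds. The theorem states
that a low-gain protocol achieves delayed state synchronization for all
constant communication delays. We prove it by applying Kalman's
inequality to a single eigenvector, which also gives an explicit
condition on the gain. The same inequality yields the companion
theorems for full-state coupling and for heterogeneous agents. In the
heterogeneous case the agents are stabilizable, satisfy a non-resonance
condition and exchange output estimates, and we show that no high-gain
observer is needed.
\end{abstract}

\section{Introduction}

A synchronization protocol has to bring a group of agents onto a common
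trajectory using only relative measurements. Communication delays
interfere with this, because two agents on the same moving trajectory
still measure a difference; see \cite{barkai} for a recent analysis.
Delayed synchronization, studied in \cite{chopra,chopra-spong} for
passive agents, asks instead that each agent reproduce the signal it
receives, lag included.

Liu, Saberi, Stoorvogel and Li \cite{liu} achieved delayed
synchronization to nonconstant trajectories for linear agents on a
directed tree. Their central result on state synchronization,
\cite[Theorem~2]{liu}, concerns partial-state coupling. Its proof
removes the delays by time shifts and transforms the stacked network
equations. It then combines two Lyapunov functions with tuned weights,
restricting the low-gain parameter twice. The same paper treats
full-state coupling, and it treats heterogeneous agents by the
high-gain observer of \cite{grip}. Discrete-time results with additional
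communication appeared later in \cite{nojavanzadeh}.

The tools we use are classical. Lemma~\ref{lem:kalman} below is a
pointwise form of Kalman's return difference inequality
\cite{kalman,safonov}, and Tuna \cite{tuna} applied the resulting gain
margin to synchronization. Low-gain output feedback protocols go back to
Seo, Shim and Back \cite{seo}. They were studied under a uniform delay in
\cite{wang} and from a robust control viewpoint in \cite{li}, and our
main step is a small-gain argument in this tradition. Agent-by-agent
reasoning on an acyclic graph occurs, for instance, in
\cite{gul,nojavanzadeh}.

The protocols in Theorems~\ref{thm:full}, \ref{thm:main} and
\ref{thm:highgain} are those of \cite{liu}. What this paper adds is the
following.
\begin{itemize}
\item The composite Lyapunov analysis for partial-state coupling is
replaced by one identity and the triangle inequality
(Theorem~\ref{thm:main}). We also prove that the Riccati gain tends to
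zero, a known fact which \cite{liu} uses without proof.
\item For heterogeneous agents, the dual of the full-state gain already
serves as an observer gain (Theorem~\ref{thm:het}). This removes the
embedding in a common state space, the high-gain parameter and the
appeal to regulation theorems. For completeness we also verify the
original protocol (Theorem~\ref{thm:highgain}).
\end{itemize}
Three points in \cite{liu} require interpretation: the initial protocol
state of the root, the upper bound on the weights, and the exchange of
estimates. Remarks~\ref{rem:root} and \ref{rem:necessary} show that the
corresponding conditions in our statements cannot be dropped.

\medskip\noindent
\textbf{Notations and definitions}:
We write $M\T$ for the transpose, $M^*$ for the conjugate transpose, and
$\|\cdot\|$ for the Euclidean norm and its induced norm. A matrix is
\emph{Hurwitz} if its eigenvalues have negative real parts. Limits of
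signals are taken as $t\to\infty$. Besides linear algebra, we use two
textbook facts.
\begin{enumerate}
\item[(F1)] If $(A,B)$ is stabilizable and $Q>0$, then
\begin{equation}\label{are}
A\T P+PA-PBB\T P+Q=0
\end{equation}
has a unique solution $P>0$. Moreover, $x_0\T Px_0$ is the minimum of
$\int_0^\infty (x\T Qx+u\T u)\,dt$ subject to $\dot x=Ax+Bu$,
$x(0)=x_0$; see \cite{anderson}.
\item[(F2)] If $\dot\xi=M\xi+v$ with $v$ continuous and $v\to0$, and if
$He^{Mt}\to0$, then $H\xi\to0$. This follows by variation of constants,
since $He^{Mt}$ then decays exponentially. For Hurwitz $M$ one can take
$H=I$.
\end{enumerate}

\section{Problem formulation}

The homogeneous MAS consists of the agents
\begin{equation}\label{agents}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\ldots,N,
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$ and $y_i\in\R^p$.

\begin{assumption}\label{ass:hom}
The pair $(A,B)$ is stabilizable, the pair $(A,C)$ is detectable, and no
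eigenvalue of $A$ has positive real part.
\end{assumption}

The network is a directed tree with root $1$. Each agent $i\geq2$ has
one parent $\pi(i)<i$. The edge from this parent has a weight
$\ell_i>0$, which is the $i$th diagonal entry of the Laplacian, and an
unknown constant delay $\tau_i\geq0$. The measurements are
\begin{equation}\label{zeta}
\zeta_1=0,\qquad
\zeta_i(t)=\ell_i\bigl[y_i(t)-y_{\pi(i)}(t-\tau_i)\bigr]\quad(i\geq2).
\end{equation}

\begin{definition}
For $\alpha>\beta>0$, the set $\G_\beta^N$ consists of the trees with
$\ell_i\geq\beta$ for all $i\geq2$, and $\G_{\alpha,\beta}^N$ consists
of those with $\beta\leq\ell_i\leq\alpha$ for all $i\geq2$.
\end{definition}

Let $T_1=0$ and $T_i=T_{\pi(i)}+\tau_i$. As in \cite{liu}, put
$\tau_{ij}=T_i-T_j$, which equals $\tau_i$ when $j=\pi(i)$.
\emph{Delayed state synchronization} means that, for all continuous
initial histories,
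\begin{equation}\label{sync}
x_i(t)-x_j(t-\tau_{ij})\to0\qquad\text{for all }i,j.
\end{equation}
It is enough to check $j=1$, since the other cases follow by shifting
and subtracting. We call $x_1$ the \emph{synchronized trajectory}.

\begin{problem}\label{prob:full}
For $C=I$, find a static protocol $u_i=D_c\zeta_i$ that gives
\eqref{sync} for every graph in $\G_\beta^N$ and all delays.
\end{problem}

\begin{problem}\label{prob:partial}
Find a dynamic protocol
\begin{equation}\label{protocol}
\dot\chi_i=A_c\chi_i+B_c\zeta_i,\qquad u_i=C_c\chi_i+D_c\zeta_i
\end{equation}
that gives \eqref{sync} for every graph in $\G_{\alpha,\beta}^N$ and all
delays.
\end{problem}

\section{Delayed state synchronization of homogeneous MAS}

Under \eqref{protocol}, the state $z_i=(x_i,\chi_i)$ satisfies
$\dot z_i=\bar Az_i+\bar B\zeta_i$ and $y_i=\bar Cz_i$, where
\[
\bar A=\begin{pmatrix}A&BC_c\\0&A_c\end{pmatrix},\qquad
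\bar B=\begin{pmatrix}BD_c\\B_c\end{pmatrix},\qquad
\bar C=\begin{pmatrix}C&0\end{pmatrix}.
\]
A static protocol is the case where $\chi_i$ is absent.

\begin{lemma}\label{lem:tree}
If $\bar A+\ell_i\bar B\bar C$ is Hurwitz for $i=2,\ldots,N$, then
\eqref{sync} holds for all delays.
\end{lemma}

\begin{proof}
Put $\eta_i(t)=z_i(t)-z_1(t-T_i)$. Then $\eta_1=0$, and for $i\geq2$ and
$t>T_i$,
\[
\dot\eta_i(t)=(\bar A+\ell_i\bar B\bar C)\eta_i(t)
-\ell_i\bar B\bar C\,\eta_{\pi(i)}(t-\tau_i).
\]
By (F2) and induction on $i$, every $\eta_i$ tends to zero.
\end{proof}

\subsection{Full-state coupling}

All four theorems rest on the following inequality.

\begin{lemma}[Kalman's inequality]\label{lem:kalman}
Let $P>0$ and $W:=PBB\T P-A\T P-PA>0$, and put $F=B\T P$. If complex
vectors $x\neq0$ and $u$ satisfy $sx=Ax+Bu$ with $\re s\geq0$, then
\begin{equation}\label{kalman}
\|u\|<\|u+Fx\|.
\end{equation}
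In particular, $A-gBF$ is Hurwitz for every $g\geq\frac12$.
\end{lemma}

\begin{proof}
Completing the square gives
\[
0\leq 2(\re s)\,x^*Px=2\re\bigl(x^*P(Ax+Bu)\bigr)
=\|u+Fx\|^2-\|u\|^2-x^*Wx,
\]
which proves \eqref{kalman}. If $x$ were an eigenvector of $A-gBF$ with
$\re s\geq0$, then $u=-gFx$ would give $g\|Fx\|<|1-g|\,\|Fx\|$. This is
impossible for $g\geq\frac12$.
\end{proof}

\paragraph{Protocol design:}
Choose $Q>0$ and $\rho\geq1/(2\beta)$, let $P>0$ solve \eqref{are}, and
set
\begin{equation}\label{static}
u_i=-\rho B\T P\zeta_i.
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{liu}}]\label{thm:full}
Let $C=I$, let $(A,B)$ be stabilizable, and let $\beta>0$. Then
\eqref{static} solves Problem~\ref{prob:full}, with synchronized
trajectory $e^{At}x_1(0)$.
\end{theorem}

\begin{proof}
The matrices in Lemma~\ref{lem:tree} are $A-\ell_i\rho BB\T P$. They are
Hurwitz by Lemma~\ref{lem:kalman}, with $W=Q$ and
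$g=\ell_i\rho\geq\frac12$. The root has $u_1=0$.
\end{proof}

\subsection{Partial-state coupling}

For $\delta>0$, let $P_\delta>0$ solve \eqref{are} with $Q=\delta I$,
and put $F_\delta=B\T P_\delta$. The next lemma is a standard part of
low-gain theory \cite{lin}. It is the only place where the eigenvalues
of $A$ matter.

\begin{lemma}\label{lem:low}
Under Assumption~\ref{ass:hom}, $F_\delta\to0$ as $\delta\downarrow0$.
\end{lemma}

\begin{proof}
By (F1), $P_\delta$ decreases to a limit $P_0\geq0$ as
$\delta\downarrow0$, and
\begin{equation}\label{limit}
A\T P_0+P_0A=P_0BB\T P_0.
\end{equation}
If $P_0=0$ we are done. Otherwise write $P_0=U\T U$ with $U$ of full row
rank. By \eqref{limit}, $\ker U=\ker P_0$ is $A$-invariant. Hence
$UA=\hat AU$ for a matrix $\hat A$ whose eigenvalues are among those of
$A$. Cancelling $U\T$ and $U$ in \eqref{limit} gives
$\hat A\T+\hat A=(UB)(UB)\T$. The left side has nonpositive trace, so
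$UB=0$ and $B\T P_0=0$.
\end{proof}

\paragraph{Protocol design:}
Choose $K$ with $A+KC$ Hurwitz, and set
\begin{equation}\label{dynamic}
\dot\chi_i=(A+KC)\chi_i-K\zeta_i,\qquad u_i=-\beta^{-1}F_\delta\chi_i.
\end{equation}
The constant $c=\sup_{\re s\geq0}\|(sI-A-KC)^{-1}B\|$ is finite and does
not depend on $\delta$.

\begin{theorem}[{\cite[Theorem~2]{liu}}, with an explicit gain
condition]\label{thm:main}
Let Assumption~\ref{ass:hom} hold and let $\alpha>\beta>0$. Protocol
\eqref{dynamic} solves Problem~\ref{prob:partial}, for every $N$,
whenever
\begin{equation}\label{threshold}
c\,\|F_\delta\|\leq\beta/\alpha.
\end{equation}
There is $\delta^*>0$ such that \eqref{threshold} holds for all
$\delta\in(0,\delta^*]$. The synchronized trajectory is
$(I\;\;0)e^{\bar At}z_1(0)$, which equals $e^{At}x_1(0)$ when
$\chi_1(0)=0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:low} gives $\delta^*$, and $\zeta_1=0$ gives the
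trajectory of the root. By Lemma~\ref{lem:tree}, it remains to show that
$\bar A+\ell\bar B\bar C$ is Hurwitz for $\beta\leq\ell\leq\alpha$.
Suppose it has an eigenvector $(x,\chi)$ whose eigenvalue $s$ satisfies
$\re s\geq0$. With $u=-\beta^{-1}F_\delta\chi$, this means
\[
sx=Ax+Bu,\qquad s\chi=(A+KC)\chi-\ell KCx.
\]
Here $x\neq0$, because $A+KC$ is Hurwitz. Subtracting $1/\ell$ times the
second equation from the first gives
$x-\chi/\ell=(sI-A-KC)^{-1}Bu$. Applying $F_\delta$ and adding $u$, we
obtain
\[
u+F_\delta x=\Bigl(1-\frac\beta\ell\Bigr)u+F_\delta(sI-A-KC)^{-1}Bu.
\]
Since $0\leq1-\beta/\ell\leq1-\beta/\alpha$, condition \eqref{threshold}
gives $\|u+F_\delta x\|\leq\|u\|$. This contradicts
Lemma~\ref{lem:kalman} with $W=\delta I$.
\end{proof}

\begin{remark}\label{rem:root}
The two expressions for the synchronized trajectory are equated in
\cite{liu} without mention of $\chi_1(0)$. Some such condition is
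needed. For $A=0$, $B=C=1$ and $K=-1$, one finds
$x_1(t)=x_1(0)-\beta^{-1}\sqrt\delta\,(1-e^{-t})\chi_1(0)$.
Synchronization itself holds for every $\chi_1(0)$.
\end{remark}

\section{Delayed output synchronization of heterogeneous MAS}

We keep the network \eqref{zeta} and allow the agents to differ:
\begin{equation}\label{hetagents}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad
x_i\in\R^{n_i},\quad y_i\in\R^p.
\end{equation}
The root uses $u_1=0$.

\begin{assumption}\label{ass:het}
For $i\geq2$, the pair $(A_i,B_i)$ is stabilizable, and
\[
\rank\begin{pmatrix}A_i-\lambda I&B_i\\C_i&0\end{pmatrix}=n_i+p
\]
for every eigenvalue $\lambda$ of $A_1$ with $\re\lambda\geq0$.
\end{assumption}

This is implied by \cite[Assumption~2]{liu}. There, right-invertibility
says that the matrix above has normal rank $n_i+p$, and the condition on
invariant zeros says that its rank does not drop at these $\lambda$.

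As in the protocols of \cite{grip,liu}, each agent sends an estimate
$\hat e_i\in\R^p$ along with its output, and the root sends
$\hat e_1=0$. Agent $i\geq2$ therefore also receives
\[
\hat\zeta_i(t)=\ell_i\bigl[\hat e_i(t)-\hat e_{\pi(i)}(t-\tau_i)\bigr].
\]

\begin{problem}\label{prob:het}
For $i\geq2$, find protocols
\begin{equation}\label{observer}
\dot{\hat z}_i=\cA_i\hat z_i+\cB_iu_i+L_i(\zeta_i-\hat\zeta_i),\qquad
\hat e_i=\cC_i\hat z_i,\qquad u_i=F_i\hat z_i
\end{equation}
such that $y_i(t)-y_j(t-\tau_{ij})\to0$ for all $i,j$, for every graph
in $\G_\beta^N$, all delays and all continuous initial histories.
\end{problem}

\paragraph{Protocol design:}
Let $S$ and $R$ be the restrictions of $A_1$ and $C_1$ to the spectral
subspace of $A_1$ for $\re\lambda\geq0$. The component $w$ of $x_1$ in
this subspace satisfies $\dot w=Sw$ and $y_1-Rw\to0$. Solve the
regulator equations \cite{francis}
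\begin{equation}\label{regulator}
\Pi_iS=A_i\Pi_i+B_i\Gamma_i,\qquad C_i\Pi_i=R.
\end{equation}
To see that this is possible, make $S$ upper triangular over $\C$. The
$k$th columns of $\Pi_i$ and $\Gamma_i$ are then found from the earlier
ones by solving a linear system whose matrix is the surjective one in
Assumption~\ref{ass:het}, with $\lambda=S_{kk}$. Return to the original
basis and take real parts.

Choose $K_i$ with $A_i+B_iK_i$ Hurwitz, and set
\begin{equation}\label{design}
\cA_i=\begin{pmatrix}A_i&0\\0&S\end{pmatrix},\quad
\cB_i=\begin{pmatrix}B_i\\0\end{pmatrix},\quad
\cC_i=\begin{pmatrix}C_i&-R\end{pmatrix},\quad
F_i=\begin{pmatrix}K_i&\Gamma_i-K_i\Pi_i\end{pmatrix}.
\end{equation}
To define $L_i$, use coordinates in which
$\cA_i=\bigl(\begin{smallmatrix}\tilde A_i&0\\ *&*\end{smallmatrix}\bigr)$
and $\cC_i=(\tilde C_i\;\;0)$ with $(\tilde A_i,\tilde C_i)$ observable.
In these coordinates put
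\begin{equation}\label{gain}
L_i=\frac1{2\beta}\begin{pmatrix}Y_i\tilde C_i\T\\0\end{pmatrix},
\qquad\text{where}\quad
\tilde A_iY_i+Y_i\tilde A_i\T-Y_i\tilde C_i\T\tilde C_iY_i+I=0,\quad Y_i>0.
\end{equation}

\begin{theorem}[{solvability in \cite[Theorem~3]{liu}}]\label{thm:het}
Let Assumption~\ref{ass:het} hold and let $\beta>0$. Then protocol
\eqref{observer} with \eqref{design} and \eqref{gain} solves
Problem~\ref{prob:het}.
\end{theorem}

\begin{proof}
Put $e_i(t)=y_i(t)-Rw(t-T_i)$ and $\sigma_i=e_i-\hat e_i$, so that
$\sigma_1=e_1\to0$. Since
$y_i(t)-y_j(t-\tau_{ij})=e_i(t)-e_j(t-\tau_{ij})$, it suffices to show
that $\sigma_i\to0$ and $\hat e_i\to0$ for $i\geq2$.

\emph{Step 1) The estimation errors $\sigma_i$.}
The state $z_i(t)=(x_i(t),w(t-T_i))$ satisfies
\begin{equation}\label{model}
\dot z_i=\cA_iz_i+\cB_iu_i,\qquad e_i=\cC_iz_i.
\end{equation}
Also $\zeta_i(t)-\hat\zeta_i(t)
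=\ell_i[\sigma_i(t)-\sigma_{\pi(i)}(t-\tau_i)]$. For large $t$, the
error $\xi_i=z_i-\hat z_i$ therefore obeys
\begin{equation}\label{error}
\dot\xi_i(t)=(\cA_i-\ell_iL_i\cC_i)\xi_i(t)
+\ell_iL_i\,\sigma_{\pi(i)}(t-\tau_i),\qquad \sigma_i=\cC_i\xi_i.
\end{equation}
Lemma~\ref{lem:kalman}, applied to $(\tilde A_i\T,\tilde C_i\T)$ with
$P=Y_i$, shows that
$\tilde A_i-\frac{\ell_i}{2\beta}Y_i\tilde C_i\T\tilde C_i$ is Hurwitz.
By the block triangular form, $\cC_ie^{(\cA_i-\ell_iL_i\cC_i)t}\to0$.
Now (F2) and induction on $i$ give $\sigma_i\to0$, and hence
$\zeta_i-\hat\zeta_i\to0$.

\emph{Step 2) The estimates $\hat e_i$.}
Put $r_i=(I\;\;{-\Pi_i})\hat z_i$. Equations \eqref{observer},
\eqref{regulator} and \eqref{design} give
\[
\dot r_i=(A_i+B_iK_i)r_i+(I\;\;{-\Pi_i})L_i(\zeta_i-\hat\zeta_i),\qquad
\hat e_i=C_ir_i.
\]
Thus $\hat e_i\to0$ by (F2).
\end{proof}

\paragraph{The original protocol:}
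The protocol in \cite[Eq.~(34)]{liu} is also of the form
\eqref{observer}, with different matrices. It starts from an observable
realization $\dot{\bar x}_i=\bar A_i\bar x_i+\bar B_iu_i$,
$e_i=\bar C_i\bar x_i$ of the error $e_i(t)=y_i(t)-y_1(t-T_i)$, where
\[
\bar A_i=\begin{pmatrix}A_i&\bar A^i_{12}\\0&\bar A^i_{22}\end{pmatrix},
\qquad \bar B_i=\begin{pmatrix}B_i\\0\end{pmatrix},\qquad
\bar C_i=\begin{pmatrix}C_i&-\bar C^i_2\end{pmatrix}.
\]
Such a realization exists when $(A_i,C_i)$ is observable. Indeed, the
unobservable subspace of the joint state $(x_i(t),x_1(t-T_i))$ then
contains no nonzero vector $(x,0)$, and one factors it out. The design
also takes solutions $\Pi_i,\Gamma_i$ of
\begin{equation}\label{regulator2}
\Pi_i\bar A^i_{22}=A_i\Pi_i+\bar A^i_{12}+B_i\Gamma_i,\qquad
C_i\Pi_i=\bar C^i_2.
\end{equation}
The protocol is defined only when these two ingredients exist.

Fix $\bar n\geq\max_{i\geq2}(n_i+n_1)$. Let $\Xi_i$ have the block rows
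$\bar C_i\bar A_i^k$, $0\leq k<\bar n$, and put
$\Xi_i^+=(\Xi_i\T\Xi_i)^{-1}\Xi_i\T$ and
$G_i=\bar C_i\bar A_i^{\bar n}\Xi_i^+$. With $\bar n$ blocks of size
$p$, define
\[
A_o=\begin{pmatrix}0&I_{p(\bar n-1)}\\0&0\end{pmatrix},\quad
C_o=\begin{pmatrix}I_p&0\end{pmatrix},\quad
E=\begin{pmatrix}0\\I_p\end{pmatrix},\quad
H_\eps=\diag(\eps^{-1}I_p,\ldots,\eps^{-\bar n}I_p).
\]
For $G\in\R^{p\times p\bar n}$ write
$M_\eps(G)=A_o+\eps^{\bar n+1}EGH_\eps$. The pair $(M_\eps(G),C_o)$ is
observable, and $M_\eps(G)=A_o+O(\eps)$. Fix any $G_0$, and let
$Q_\eps>0$ solve
\[
M_\eps(G_0)Q_\eps+Q_\eps M_\eps(G_0)\T-2\beta Q_\eps C_o\T C_oQ_\eps+I=0.
\]
With $K_i$ as before, the protocol is \eqref{observer} with
\begin{equation}\label{original}
\begin{gathered}
\cA_i=A_o+EG_i,\qquad \cB_i=\Xi_i\bar B_i,\qquad \cC_i=C_o,\\
L_i=H_\eps Q_\eps C_o\T,\qquad
F_i=\begin{pmatrix}K_i&\Gamma_i-K_i\Pi_i\end{pmatrix}\Xi_i^+.
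\end{gathered}
\end{equation}

\begin{theorem}[{the protocol in \cite[Theorem~3]{liu}}]\label{thm:highgain}
Let $\beta>0$. Suppose that, for $i\geq2$, $(A_i,B_i)$ is stabilizable,
$(A_i,C_i)$ is observable and \eqref{regulator2} is solvable, so that
\eqref{original} is defined. Then this protocol solves
Problem~\ref{prob:het} for all sufficiently small $\eps>0$.
\end{theorem}

\begin{proof}
Write $M=M_\eps(G_i)$. The high-gain scaling used in \cite{grip,liu}
gives
\begin{equation}\label{scaling}
\eps H_\eps^{-1}(\cA_i-\ell L_i\cC_i)H_\eps=M-\ell Q_\eps C_o\T C_o.
\end{equation}
The matrix $Q_\eps$ stays bounded as $\eps\downarrow0$. Indeed, by (F1)
it is at most the cost matrix of a fixed feedback that stabilizes
$(A_o\T,\sqrt{2\beta}\,C_o\T)$, and this cost is continuous at $\eps=0$.
Hence, for small $\eps$,
\[
2\beta Q_\eps C_o\T C_oQ_\eps-MQ_\eps-Q_\eps M\T=I+O(\eps)>0.
\]
By Lemma~\ref{lem:kalman} for $(M\T,\sqrt{2\beta}\,C_o\T)$ with
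$g=\ell/(2\beta)$, the matrix \eqref{scaling} is then Hurwitz for all
$\ell\geq\beta$.

Since $\Xi_i\bar A_i=\cA_i\Xi_i$ and $\bar C_i=C_o\Xi_i$, the state
$z_i=\Xi_i\bar x_i$ satisfies \eqref{model}. So \eqref{error} holds with
$\sigma_1=0$, and (F2) and induction give $\xi_i\to0$. By
\eqref{regulator2}, the vector $r_i=(I\;\;{-\Pi_i})\bar x_i$ satisfies
$\dot r_i=(A_i+B_iK_i)r_i-B_iF_i\xi_i$ and $e_i=C_ir_i$. Thus $e_i\to0$.
\end{proof}

\begin{remark}\label{rem:necessary}
Problem~3 of \cite{liu} refers to protocols of the form
\eqref{protocol}, although the solution given there uses
$\hat\zeta_i$. Likewise, Problem~2 of \cite{liu} mentions $\G_\beta^N$
once, although Theorem~2 there is stated for $\G_{\alpha,\beta}^N$. We
have followed the protocol and the theorem, because \eqref{protocol}
cannot in general synchronize even the outputs on all of $\G_\beta^N$.

Take two triple integrators $y_i^{(3)}=u_i$, which satisfy all the
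assumptions of \cite{liu}, and keep the root at rest. Suppose a protocol
\eqref{protocol} gives $y_2\to0$ for all weights $\ell\geq\beta$ and all
initial states. We may assume that $(A_c,C_c)$ is observable. The closed
loop of agent $2$ is then observable from $y_2$, and so it is Hurwitz.
Its characteristic polynomial is $s^3a(s)-\ell b(s)$, where
$a(s)=\det(sI-A_c)$ and $\deg b\leq\deg a$. For its roots $\lambda_k$,
the sums $\sum\lambda_k$ and $\sum\lambda_k^2$ are therefore independent
of $\ell$. Since all $\re\lambda_k<0$,
\[
\sum|\lambda_k|^2=2\sum(\re\lambda_k)^2-\sum\lambda_k^2
\leq2\Bigl(\sum\lambda_k\Bigr)^2-\sum\lambda_k^2.
\]
So the coefficients stay bounded as $\ell\to\infty$, which forces $b=0$.
But then $0$ is a root, a contradiction.
\end{remark}

\end{document}
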